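# Uniformity Factors for the Upper Fréchet–Hoeffding Bound under Incomplete Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When known marginals are combined with selectively incomplete records, the sharp upper bound on the joint distribution function need not be attained by one law at all thresholds. I ask what fraction of the bound a single compatible law can always attain. If no record shows two of the $d$ outcomes, the worst-case loss over all thresholds is exactly a factor $\max\{3/2,d-1\}$. Along increasing thresholds it is an explicit expression in Fibonacci numbers, with limit $(35-\sqrt5)/20$. If records show up to $m$ outcomes, the worst-case loss along increasing thresholds lies between $\ln m$ and $\ln m+6$ in every dimension $d>m$. The same factors measure the error made by integrating the pointwise bound.

## 1 Introduction

Measures of joint economic disadvantage often involve many cutoffs. A chronic-poverty gap adds up, over income levels below the poverty line, the probability that income never exceeds that level. Covariances and Spearman's rank correlation also integrate a joint CDF. With marginals alone, such quantities are easy to bound from above, because the comonotone law attains the upper Fréchet–Hoeffding (FH) bound at every threshold (Hoeffding 1940; Fréchet 1951; Tchen 1980). Tabri (2026) shows that selectively incomplete records tighten this bound, and computes the new bound one threshold at a time. That paper also gives a bivariate example in which no compatible law attains it at two given thresholds. The bound is then an envelope of different populations. How much of it can one population attain?

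The gap between pointwise and uniform sharpness is familiar from treatment-effect distributions (Firpo and Ridder 2019) and from FH bounds with partial dependence information (Nelsen et al. 2004; Lux and Papapantoleon 2017). An envelope of copulas agrees with some copula along any increasing path (Genest et al. 1999; Cuculescu and Theodorescu 2001; see Ansari 2026 for a short proof). That copula need not reproduce the records, however. Related questions arise in incremental optimization (Bernstein, Disser and Groß 2017) and online packing (Buchbinder and Naor 2009; Gamlath et al. 2019). Golden-ratio constants also occur in online matching (Buchbinder, Segev and Tkach 2019). For fixed capacities, Tröbst and Udwani (2024) obtain a factor $(1+o(1))\ln k$, where $k$ is the size of the packed sets. Here capacities grow, and $k$ is the number of *missing* coordinates, which is close to $d$ when records are short. The guarantees below for increasing thresholds depend only on the number of *recorded* coordinates.

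I define the uniformity factor of a set of thresholds as the least $c$ such that one compatible law attains a fraction $1/c$ of the upper bound throughout the set. For a chain of thresholds, I reduce its calculation to a problem of nested fractional packings. I then find its worst case when each record shows at most $m$ outcomes:

| Outcomes per record | Chains of thresholds | All thresholds |
|---|---|---|
| $m=0$ (classical) | $1$ | $1$ |
| $m=1$ | $2-\dfrac{f_{d+1}}{2(f_{d-1}+f_{d+1}-1)}<1.639$ | $\max\{3/2,\,d-1\}$ |
| $2\le m<d$ | between $\ln m$ and $\ln m+6$ | $\infty$ |

Here $f_i$ is the $i$th Fibonacci number, with $f_0=0$ and $f_1=1$.

I illustrate the results with three generations of incomes, no two of which are recorded together. Integrating the pointwise bound gives $9/16$ for a poverty gap whose sharp upper bound is $3/8$.

Section 2 defines the factor and Section 3 gives the reduction. Section 4 states the worst-case results, Section 5 interprets them, and Section 6 concludes. The Appendix contains the proofs.

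## 2 Observed data and the uniformity factor

I use the model of Tabri (2026). The outcome is $X\in\mathbb R^d$, with $d\ge2$. A random set $S\subseteq[d]=\{1,\dots,d\}$ lists its recorded coordinates and may depend on $X$ in any way. The *data* are the marginal laws $F_j$ and the subdistributions
$$\mu_T(B)=\mathbb P(S=T,\ X_T\in B),\qquad T\subseteq[d],$$
whose total masses are $p_T=\mathbb P(S=T)$. They determine the residual measures $R_j(B)=\mathbb P(j\notin S,\ X_j\in B)$, and specifying $(F,\mu)$ is equivalent to specifying $(R,\mu)$.

Let $\mathcal A$ be the convex set of families $\pi=(\pi_T)$ of nonnegative measures on $\mathbb R^d$ such that
$$(\mathrm{pr}_T)_\#\pi_T=\mu_T\quad(T\subseteq[d]),\qquad \sum_{T\not\ni j}(\mathrm{pr}_j)_\#\pi_T=R_j\quad(j\in[d]).\tag{2.1}$$
These families are the laws of $(S,X)$ compatible with the data. Put
$$H_\pi(x)=\sum_T\pi_T((-\infty,x]),\qquad \overline H(x)=\sup_{\pi\in\mathcal A}H_\pi(x).$$

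Write $a_T(x)=\mu_T((-\infty,x_T])$, with $a_\varnothing(x)=p_\varnothing$, and $r_j(x)=R_j((-\infty,x_j])$. For a vector $t=(t_T)$, let $|t|=\sum_Tt_T$ and $M_j(t)=\sum_{T\not\ni j}t_T$. The *packings* at $x$ form the polytope
$$\mathcal P(x)=\{t:\ 0\le t_T\le a_T(x)\text{ for all }T,\ \ M_j(t)\le r_j(x)\text{ for all }j\}.$$
I use two results of Tabri (2026, Proposition 2.1 and Theorem 4.1). The set $\mathcal A$ is nonempty and weakly compact, and
$$\overline H(x)=\max\{|t|:t\in\mathcal P(x)\}.\tag{2.2}$$

For $\Gamma\subseteq\mathbb R^d$, define the **uniformity factor**
$$\kappa(\Gamma)=\inf\{c\ge1:\ \text{some }\pi\in\mathcal A\text{ has }cH_\pi\ge\overline H\text{ on }\Gamma\},$$
with $\inf\varnothing=\infty$.

The factor also describes bounds on integrals. For a $\sigma$-finite Borel measure $\nu$, the sharp upper bound on $\int\mathbb P(X\le x)\,d\nu(x)$ is
$$U_\nu=\sup_{\pi\in\mathcal A}\int H_\pi\,d\nu.$$
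The *plug-in bound* $\int\overline H\,d\nu$ is at least $U_\nu$.

**Proposition 2.1 (Uniform attainment and plug-in bounds).** *For $1\le c<\infty$, the following are equivalent.*

*(a) Some $\pi\in\mathcal A$ has $cH_\pi\ge\overline H$ on $\Gamma$.*

*(b) Statement (a) holds for every finite subset of $\Gamma$.*

*(c) $\int\overline H\,d\nu\le c\,U_\nu$ for every $\nu$ concentrated on $\Gamma$.*

Thus $\kappa(\Gamma)$ is the worst ratio of a plug-in bound to the corresponding sharp bound. Condition (c) is preserved under limits in $c$, so the infimum defining $\kappa(\Gamma)$ is attained when finite. In particular, uniform sharpness is the statement $\kappa(\mathbb R^d)=1$.

## 3 Exact reduction to nested packings

Call a family $\sigma=(\sigma_T)$ of nonnegative measures a *partial completion* if it satisfies (2.1) with "$\le$" in place of both equalities.

**Lemma 3.1 (Extension).** *For every partial completion $\sigma$, some $\pi\in\mathcal A$ has $\pi_T\ge\sigma_T$ for all $T$. Moreover, any nonnegative measures $(R,\mu)$ with $\sum_Tp_T=1$ and $R_j(\mathbb R)=\sum_{T\not\ni j}p_T$ are the data of some law of $(S,X)$.*

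A *chain* is a subset of $\mathbb R^d$ that is totally ordered coordinatewise. The main example is the diagonal, on which $H_\pi$ is the CDF of $\max_jX_j$. For a finite chain $x^1\le\dots\le x^n$, a *nested packing* is a sequence $t^1\le\dots\le t^n$ with $t^i\in\mathcal P(x^i)$.

**Theorem 3.2 (Reduction along a chain).** *For each $\pi\in\mathcal A$, the masses $t^i_T=\pi_T((-\infty,x^i])$ form a nested packing. Conversely, for each nested packing, some $\pi\in\mathcal A$ has $\pi_T((-\infty,x^i])\ge t^i_T$ for all $i$ and $T$. Hence the chain has uniformity factor at most $c\ge1$ if and only if some nested packing satisfies $c|t^i|\ge\overline H(x^i)$ for all $i$.*

The proof iterates the product construction that Tabri (2026) uses at one threshold. The theorem makes the factor of a finite chain computable by linear programming. It also shows why the factor can exceed one. A record completed below one threshold stays below all later ones, whereas the optimizers of (2.2) may move its low values to other records.

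## 4 Worst-case factors and record length

Fix $1\le m<d$ and consider all data on $\mathbb R^d$ with $|S|\le m$ almost surely. Let $K_{\rm all}(d,m)$ be the supremum of $\kappa(\mathbb R^d)$ over these data. Let $K_{\rm ch}(d,m)$ be the supremum of $\kappa(\Gamma)$ over these data and all chains $\Gamma$.

**Theorem 4.1 (All thresholds).** *For every $d\ge2$,*
$$K_{\rm all}(d,1)=\max\{3/2,\ d-1\}.$$
*For $2\le m<d$, there are data with $\kappa(\mathbb R^d)=\infty$.*

The value $d-1$ counts the singleton patterns that compete for the low residual values of one coordinate. Empty records are one more competitor, but they do not raise the worst case unless $d=2$. The last assertion is a quantitative form of a known obstacle to FH constructions with multivariate marginals (Genest, Quesada Molina and Rodríguez Lallena 1995).

Along a chain, the factor stays bounded as $d$ grows. For $i\ge1$, put
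$$N_i=f_{i-1}+f_{i+1}-1.$$

**Theorem 4.2 (Chains, with no outcomes recorded jointly).** *For every $d\ge2$,*
$$K_{\rm ch}(d,1)=2-\frac{f_{d+1}}{2N_d}.\tag{4.1}$$
*The supremum is attained by finitely supported data and $d$ thresholds on the diagonal. It is nondecreasing in $d$ and converges to $(35-\sqrt5)/20\approx1.6382$.*

For $d=2,\dots,7$, the values are $3/2,\ 3/2,\ 19/12,\ 8/5,\ 55/34$ and $13/8$.

The proof treats completion as a scheduling problem. A record showing coordinate $j$ becomes available when the threshold passes its value. It must be used when the low residual values of coordinate $j$ run short. Deadlines for different coordinates are linked, because $\overline H$ is at most the sum of any two resources $r_j$ and at most half the sum of any three. Both limits bind when one resource is the sum of the other two, which is the Fibonacci recurrence.

**Theorem 4.3 (Chains, with longer records).** *For all $1\le m<d$,*
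$$1+\frac12+\dots+\frac1{m+1}\ \le\ K_{\rm ch}(d,m)\ \le\ \ln m+6.$$

The upper bound comes from averaging the optimizers of (2.2) along the chain. Plain averaging can overdraw a resource that has stopped growing, so I suspend a coordinate once its cumulative use reaches about $\ln m$ times its resource. With short records, only $O(m)$ coordinates can be scarce at once. The main step shows that the resulting losses add only a constant to the factor.

## 5 Discussion: plug-in bounds and identifying information

Consider a constructed population with incomes for three generations. As in the mobility example of Tabri (2026), the patterns $\varnothing,\{1\},\{2\},\{3\}$ are equally likely. Let every recorded income equal $1$, and let $R_j$ put mass $1/8$ at $0$ and $5/8$ at $j+1$. The parameter is the shortfall of the best-off generation from a poverty line of $3$:
$$\mathbb E\bigl(3-\max_jX_j\bigr)_+=\sum_{i=0}^2\mathbb P\bigl(X\le(i,i,i)\bigr).$$
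The marginals alone give the upper bound $7/8$. Formula (2.2) gives the three pointwise bounds $1/8$, $3/16$ and $1/4$, whose sum is $9/16$. These are the extremal data in the proof of Theorem 4.2, which shows that the sharp bound is $3/8$. The plug-in calculation thus misses part of the information in the records. The theorem also shows that no three-generation data with at most one recorded income produce a larger ratio along a chain.

Complete records do not weaken the guarantees. They add the same term $a_{[d]}(x)$ to $\overline H(x)$ and to every $H_\pi(x)$, so the factor is at most that of the data conditional on $S\ne[d]$. The upper bounds therefore hold when only the incomplete records are limited to $m$ outcomes. In particular, all bivariate data have $\kappa(\mathbb R^2)\le3/2$. With unrestricted patterns, the worst case along chains is $\ln d+O(1)$.

The factors measure relative error in the worst case. The high-dimensional examples involve rare events, so their absolute errors can be small. Theorems 4.1 and 4.2 are exact, while Theorem 4.3 does not determine the best additive constant.

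## 6 Conclusion

Incomplete records can make the upper FH bound unattainable by a single population. Along chains, the worst shortfall is logarithmic in the number of outcomes per record, whatever the dimension. Over all thresholds, it is linear in the dimension for records showing one outcome, and it can be infinite once pairs are recorded. These factors limit how much a sharp analysis can improve on integrating the pointwise bound.

## Appendix: Proofs

**Proof of Proposition 2.1.** By (2.2), $\overline H$ is Borel, and (a) implies (c) by integration. Orthants are closed, so $\pi\mapsto H_\pi(x)$ is upper semicontinuous on the compact set $\mathcal A$.

Assume (c) and let $\Gamma_0\subseteq\Gamma$ be finite. The set
$$D=\{v\in\mathbb R^{\Gamma_0}:\ v\le cH_\pi\text{ on }\Gamma_0\text{ for some }\pi\in\mathcal A\}$$
is convex, and it is closed by compactness and semicontinuity. If $\overline H|_{\Gamma_0}\notin D$, some vector $\nu$ satisfies $\nu\cdot\overline H>\sup_{v\in D}\nu\cdot v$. Since $D$ is closed downward, $\nu\ge0$. This contradicts (c), so (b) holds.

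Under (b), the closed sets $\{\pi:cH_\pi(x)\ge\overline H(x)\}$, $x\in\Gamma$, have the finite intersection property. Compactness gives (a). ∎

**Proof of Lemma 3.1.** Define the unused measures
$$\mu'_T=\mu_T-(\mathrm{pr}_T)_\#\sigma_T,\qquad R'_j=R_j-\sum_{T\not\ni j}(\mathrm{pr}_j)_\#\sigma_T.$$
The mass of $R'_j$ is the sum of the masses of the $\mu'_T$ with $j\notin T$. Set
$$\pi_T=\sigma_T+\mu'_T\otimes\bigotimes_{j\notin T}\frac{R'_j}{R'_j(\mathbb R)},$$
omitting the second term when $\mu'_T=0$. Then (2.1) holds. Taking $\sigma=0$ proves the second claim. ∎

For a finite chain, I henceforth write $a^i_T=a_T(x^i)$, $r^i_j=r_j(x^i)$ and $V_i=\overline H(x^i)$. All three are nondecreasing in $i$.

**Proof of Theorem 3.2.** The first claim follows from (2.1).

For the converse, start from $\sigma=0$ and $t^0=0$. Suppose $\sigma$ is a partial completion concentrated on $(-\infty,x^i]$ with masses $t^{i-1}_T$, and put $e=t^i-t^{i-1}$. The unused measure $\mu'_T$ has mass $a_T^i-t_T^{i-1}\ge e_T$ on $(-\infty,x^i_T]$. The unused measure $R'_j$ has mass $r^i_j-M_j(t^{i-1})\ge M_j(e)$ on $(-\infty,x^i_j]$.

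For each $T$ with $e_T>0$, restrict $\mu'_T$ and the $R'_j$, $j\notin T$, to these sets and normalize them. Add $e_T$ times their product to $\sigma_T$. The result is a partial completion concentrated on $(-\infty,x^i]$ with masses $t^i_T$. After step $n$, apply Lemma 3.1. ∎

In the next two proofs, when $m=1$, the subscript $0$ stands for the pattern $\varnothing$ and the subscript $j$ for $\{j\}$. The resource constraints then read $|t|-t_j\le r_j$.

### Proof of Theorem 4.1

For $w>0$, let $Q_j(w)=\inf\{y:R_j((-\infty,y])\ge w\}$, possibly infinite. Define $G_j(w)$ in the same way from $\mu_j$. Then $Q_j(w)\le x_j$ if and only if $w\le r_j(x)$, and $G_j(w)\le x_j$ if and only if $w\le a_j(x)$. Where finite, these functions map Lebesgue measure to $R_j$ and $\mu_j$.

*Upper bound for $d\ge3$.* For each $w>0$, form a list of points labelled by patterns.

- If $w<p_0$, let $J(w)=\{j:G_j(w)\le Q_j(w)\}$. For each $j\in J(w)$, list with pattern $\{j\}$ the point $Q(w)=(Q_1(w),\dots,Q_d(w))$ with its $j$th coordinate replaced by $G_j(w)$. Also list $(2-|J(w)|)_+$ copies of $Q(w)$ with pattern $\varnothing$. These points are finite because $R_j(\mathbb R)\ge p_0$.
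- If $w>p_0$, then for each $j$ list with pattern $\{j\}$ the point $Q(w)$ with its $j$th coordinate replaced by $G_j(w-p_0)$, provided this point is finite.

Let $\sigma$ be the integral of these point masses against $dw/(d-1)$. For each $w$, the value $Q_j(w)$ fills a missing coordinate at most $\max\{2,d-1\}=d-1$ times. Each argument of $G_j$ is used at most twice. The empty pattern receives mass at most $2p_0/(d-1)\le p_0$. Hence $\sigma$ is a partial completion.

Fix $x$, and relabel the coordinates so that $r_1\le r_2\le\dots\le r_d$ at $x$. Every packing satisfies $|t|\le r_j+t_j$ and $t_1\le r_2$. Therefore
$$\overline H(x)\le\min\Bigl\{r_1+\min(a_1,r_2),\ \ r_2+a_2,\ \ p_0+\sum_{j\ge1}a_j\Bigr\}.\tag{A.1}$$
Let $W=(d-1)\sum_T\sigma_T((-\infty,x])$. By Lemma 3.1, it suffices to show that $W\ge\overline H(x)$. There are three contributions to $W$.

- For $w<\min(r_1,p_0)$, at least two points are listed, and all are at most $Q(w)\le x$.
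- For $r_1<w<\min(a_1,r_2,p_0)$, we have $G_1(w)\le x_1<Q_1(w)$. Thus $1\in J(w)$, and the corresponding point is at most $x$.
- For $w>p_0$, the point with pattern $\{j\}$ is at most $x$ when $w-p_0\le a_j$ and $w\le\min_{k\ne j}r_k$.

If $r_1<p_0$, these give
$$\begin{aligned}W&\ge2r_1+\bigl(\min(a_1,r_2,p_0)-r_1\bigr)_++\min\bigl(a_1,(r_2-p_0)_+\bigr)\\&\ge r_1+\min\bigl(a_1,\min(r_2,p_0)\bigr)+\min\bigl(a_1,(r_2-p_0)_+\bigr)\ \ge\ r_1+\min(a_1,r_2).\end{aligned}$$
If $r_1\ge p_0$, they give
$$W\ge2p_0+\min(a_1,r_2-p_0)+\sum_{j\ge2}\min(a_j,r_1-p_0).$$
When $a_j\ge r_1-p_0$ for some $j\ge2$, the right side is at least $r_1+\min(a_1,r_2)$. Otherwise the last sum equals $\sum_{j\ge2}a_j$, and the right side is at least the smaller of the last two terms in (A.1). In every case $W\ge\overline H(x)$.

*Upper bound for $d=2$.* Let $t$ be an optimal packing at $x$. I construct three partial completions that do not depend on $x$.

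Let $R_1^*\le R_1$ be the image of Lebesgue measure on $(0,p_0)$ under $Q_1$. The measures $\mu_1+R_1^*$ and $R_2$ both have mass $p_1+p_0$. Couple them comonotonically. Split the coupling between the patterns $\{1\}$ and $\varnothing$, using the densities of $\mu_1$ and $R_1^*$ with respect to their sum. This partial completion has total CDF
$$\min\{a_1+\min(p_0,r_1),\ r_2\}\ge t_0+t_1.$$
Exchanging the coordinates gives a second one, with CDF at least $t_0+t_2$.

For the third, assign $(G_1(w),Q_2(w))$, $0<w<p_1$, to pattern $\{1\}$, and $(Q_1(w),G_2(w))$, $0<w<p_2$, to pattern $\{2\}$, under Lebesgue measure. Its CDF is $\min(a_1,r_2)+\min(r_1,a_2)\ge t_1+t_2$.

The average of the three is a partial completion with CDF at least $\frac23\overline H$ everywhere. Lemma 3.1 extends it.

*Lower bounds.* For $d=2$, the example in the proof of Theorem 4.2 gives $3/2$.

For general $d$, let each singleton pattern have probability $1/d$ and recorded value $1$. Let $R_j$ put mass $1/d$ at $0$ and its remaining mass at $2$. At the $j$th unit vector $e_j$, formula (2.2) gives $\overline H(e_j)=1/d$. For $j\ge2$, the event $\{X\le e_j\}$ is almost surely contained in $\{S=\{j\},X_1=0\}$ under every compatible law. Hence $\sum_{j\ge2}H_\pi(e_j)\le1/d$, and $\kappa(\mathbb R^d)\ge d-1$.

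Finally, let $d\ge3$ and $S=\{1,2\}$ almost surely. Let $X_2=-X_1$, and let every other coordinate, including $X_1$, be uniform on $(0,1)$. At each of the $n$ thresholds
$$\bigl(i/n,\ -(i-1)/n,\ 1/n,\dots,1/n\bigr),\qquad i=1,\dots,n,$$
formula (2.2) gives $\overline H=1/n$. The corresponding events are almost surely disjoint and lie in $\{X_3\le1/n\}$. Thus $\kappa(\mathbb R^d)\ge n$ for every $n$. ∎

### Proof of Theorem 4.2

Put $\delta_i=f_{i+1}/(2N_i)$ for $i\ge2$, and let $\varphi=(1+\sqrt5)/2$. We have $1/(2\delta_i)=1+(f_{i-1}-1)/f_{i+1}$, and Cassini's identity gives
$$(f_i-1)f_{i+1}-(f_{i-1}-1)f_{i+2}=f_i+(-1)^{i+1}\ge0.$$
So $\delta_i$ is nonincreasing, from $\delta_2=1/2$ to the limit
$$\frac1{2(1+\varphi^{-2})}=\frac{5+\sqrt5}{20}.$$
This proves the assertions about monotonicity and the limit, given (4.1). The upper bound in (4.1) rests on the following inequality.

**Lemma A.1.** *Let $\rho_0\ge\rho_1\ge\dots\ge\rho_d=0$. Suppose that*
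$$w_l\le\rho_{l-1}+\rho_l\quad(1\le l\le d),\qquad 2w_l\le\rho_{l-2}+\rho_{l-1}+\rho_l\quad(2\le l\le d).$$
*Then $\sum_{l=1}^dw_l\le(2-\delta_d)\sum_l\rho_l$.*

*Proof.* Write $\delta=\delta_d$ and $b_l=f_l/2-\delta N_{l-1}$ for $2\le l\le d+1$. Since $N_1=0$, $N_2=2$ and $N_{l+1}=N_l+N_{l-1}+1$,
$$b_2=\tfrac12,\qquad b_3=1-2\delta,\qquad b_{d+1}=0,\qquad b_l+b_{l+1}-b_{l+2}=\delta\quad(2\le l<d).$$

Each $b_l$ lies in $[0,1/2]$. Indeed, $b_l=N_{l-1}(\delta_{l-1}-\delta)\ge0$ for $l\ge3$. Also, Binet's formula gives $f_l-\varphi^2f_{l-2}=(-1/\varphi)^{l-2}\le1$. Hence $N_{l-1}\ge(1+\varphi^{-2})(f_l-1)$. It follows that $2\delta N_{l-1}\ge f_l-1$, which is $b_l\le1/2$.

For $l\ge2$, average the two bounds on $w_l$ with weights $1-2b_l$ and $2b_l$:
$$w_l\le\rho_{l-1}+\rho_l+b_l(\rho_{l-2}-\rho_{l-1}-\rho_l).$$
Sum these inequalities and add $w_1\le\rho_0+\rho_1$. For $2\le l<d$, the coefficient of $\rho_l$ is $2-b_l-b_{l+1}+b_{l+2}=2-\delta$. The remaining terms are
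$$\tfrac32\rho_0+(\tfrac52-2\delta)\rho_1=(2-\delta)(\rho_0+\rho_1)-(\tfrac12-\delta)(\rho_0-\rho_1)\le(2-\delta)(\rho_0+\rho_1).\qquad\square$$

*Upper bound: a schedule.* By Proposition 2.1, it suffices to treat a finite chain $x^1\le\dots\le x^n$. Put $c=2-\delta_d$, $V_0=0$ and $a^0_j=0$. The packing constraints imply
$$V_i\le\sum_{j=0}^da^i_j,\qquad V_i\le r_j^i+a_j^i\quad(j\in[d]),\qquad(|J|-1)V_i\le\sum_{j\in J}r^i_j\quad(J\subseteq[d]).\tag{A.2}$$
The last inequality follows by summing $|t|-t_j\le r^i_j$ over $J$.

For $j=0,\dots,d$, regard the interval $(0,a^n_j]$ as work of type $j$. A point $w$ is *released* at the first stage $i$ with $w\le a^i_j$. For $j\ge1$, it is *due* at the first stage with $w\le V_i/c-r^i_j$, if there is one. Other work is never due. By (A.2), no work is due before it is released.

At stage $i$, process mass $(V_i-V_{i-1})/c$ of released work, earliest deadline first. The first inequality in (A.2) ensures that enough is available. Let $t^i_j$ be the mass of type $j$ processed in stages $1,\dots,i$. Then $t^i$ is nondecreasing, $t^i_j\le a^i_j$, and $|t^i|=V_i/c$. If all deadlines are met, then also $|t^i|-t^i_j\le r^i_j$, and Theorem 3.2 gives $\kappa\le c$.

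*Upper bound: the deadlines are met.* The first step is the standard earliest-deadline argument (Horn 1974). Suppose a positive mass due by stage $i$ remains after that stage. Let $h\le i$ be the last stage that processed a positive mass not due by stage $i$, with $h=0$ if there is none.

At the end of stage $h$, all work released by $h$ and due by $i$ has been processed. Hence $h<i$. Stages $h+1,\dots,i$ process only work released after $h$ and due by $i$, and they do not finish it. Therefore
$$\sum_{j=1}^d\Bigl(\max_{h<u\le i}\bigl(V_u/c-r^u_j\bigr)-a^h_j\Bigr)_+>\frac{V_i-V_h}{c}.\tag{A.3}$$

List the coordinates with a positive term as $j_0,\dots,j_{q-1}$, where $1\le q\le d$. Order them so that their maximizing stages satisfy $u_0\ge\dots\ge u_{q-1}$. Put
$$w_l=V_{u_l},\qquad y_l=r^{u_l}_{j_l}+a^h_{j_l}\qquad(0\le l<q),\qquad w_q=V_h.$$
Since $w_0\le V_i$, inequality (A.3) gives
$$\sum_{l=1}^qw_l>c\sum_{l=0}^{q-1}y_l.\tag{A.4}$$

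Let $\rho_0\ge\dots\ge\rho_{q-1}$ be the $y_l$ in decreasing order. Put $\rho_l=0$ for $l\ge q$ and $w_l=0$ for $l>q$. I check the hypotheses of Lemma A.1.

For $k\le l<q$, we have $r^{u_l}_{j_k}\le r^{u_k}_{j_k}\le y_k$. By (A.2), $w_l$ is at most the sum of any two of $y_0,\dots,y_l$, and $2w_l$ is at most the sum of any three. The smallest, second smallest and third smallest of these $l+1$ numbers are at most $\rho_l$, $\rho_{l-1}$ and $\rho_{l-2}$, respectively, whenever they exist. This verifies the hypotheses for $1\le l<q$.

For $l=q$, the second inequality in (A.2) gives $V_h\le y_k$ for every $k$, which is trivial if $h=0$. Thus $w_q\le\rho_{q-1}$, and the hypotheses hold for $l=q$ as well. They are immediate for $l>q$. Lemma A.1 now contradicts (A.4).

*Lower bound.* Give each of the $d+1$ patterns probability $1/(d+1)$, and let all recorded values equal $1$. Put
$$\beta_j=f_j\quad(j<d),\qquad\beta_d=f_{d-1},\qquad\varepsilon=\frac1{2(d+1)f_{d-1}}.$$
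Then $\sum_j\beta_j=N_d$. Let $R_j$ put mass $\varepsilon\beta_j$ at $0$ and its remaining mass at $j+1$.

Take $x^i=(i,\dots,i)$ for $i=0,\dots,d-1$. Then $r^i_j=\varepsilon\beta_j$ for $j\ge i$, and $r^i_j=d/(d+1)$ for $j<i$. At $x^0$, only the empty pattern has positive capacity.

Every nested packing satisfies $|t^0|\le t^{d-1}_0$ and $|t^i|\le\varepsilon\beta_i+t^{d-1}_i$ for $1\le i<d$. Summing gives, for every $\pi\in\mathcal A$,
$$\sum_{i=0}^{d-1}H_\pi(x^i)\le\varepsilon\sum_{i=1}^{d-1}\beta_i+M_d(t^{d-1})\le\varepsilon N_d.\tag{A.5}$$

On the other hand, consider the following packings. Entries are in units of $\varepsilon$, and unlisted entries are zero.

| Stage | Packing | Value |
|---|---|---|
| $i=0$ | $t_0=1$ | $1$ |
| $1\le i\le d-3$ | $t_i=f_{i+1},\ t_{i+1}=f_i$ | $f_{i+2}$ |
| $i=d-2\ge1$ | $t_{d-2}=f_{d+1}/2-f_{d-2},\ t_{d-1}=t_d=f_{d-2}/2$ | $f_{d+1}/2$ |
| $i=d-1$ | $t_{d-1}=t_d=f_{d-1}$ | $2f_{d-1}$ |

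Each has total mass at most $2\varepsilon f_{d-1}=1/(d+1)$. The pattern capacities and the constraints for $j<i$ therefore hold. The constraints for $j\ge i$ follow from the Fibonacci recurrence.

The values sum to $3$ when $d=2$. When $d\ge3$, they sum to $(f_{d+1}-2)+f_{d+1}/2+2f_{d-1}$. In both cases the sum is $2N_d-f_{d+1}/2$. Comparison with (A.5) gives $\kappa\ge2-\delta_d$. ∎

### Proof of Theorem 4.3

*Lower bound.* Extra coordinates can be made identically zero and never recorded, so take $d=m+1$. Give every proper subset $T$ of $[d]$ probability $\varepsilon=1/(2^d-1)$, and let all its recorded values equal $|T|$. Let $R_j$ put mass $\varepsilon$ at $0$ and its remaining mass at $d$. For $d=2$, this is the example of Tabri (2026). Releasing successively smaller missing sets also resembles the online construction of Tröbst and Udwani (2024).

Take $x^i=(i,\dots,i)$ for $0\le i<d$. Then $r^i_j=\varepsilon$, and $a^i_T=\varepsilon\mathbf 1\{|T|\le i\}$. Assigning $\varepsilon/\binom{d-1}{i}$ to each pattern of size $i$ shows that $\overline H(x^i)\ge\varepsilon d/(d-i)$.

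Pattern $T$ has positive capacity at exactly $d-|T|$ stages. Every nested packing therefore satisfies
$$\sum_i|t^i|\le\sum_T(d-|T|)\,t^{d-1}_T=\sum_jM_j(t^{d-1})\le\varepsilon d.$$
Hence $\kappa\ge\sum_{i=0}^{d-1}1/(d-i)$.

*Upper bound: setup.* Fix a finite chain $x^1\le\dots\le x^n$ with $V_n>0$, and put $V_0=0$. For $s\in(V_{i-1},V_i]$, let $z(s)$ be a fixed optimal packing at $x^i$ divided by $V_i$. Let $\rho_j(s)=\min(s,r^i_j)$. Each $\rho_j$ is nondecreasing on $(0,V_n]$, and
$$|z(s)|=1,\qquad z_T(s)\le a^i_T/V_i,\qquad M_j(z(s))\le\rho_j(s)/s\le1.$$
Since $z(s)$ is supported on patterns of size at most $m$,
$$\sum_{j=1}^d\Bigl(1-\frac{\rho_j(s)}s\Bigr)\le\sum_T|T|\,z_T(s)\le m.\tag{A.6}$$

Put
$$B=1+\ln(8m)>3,\qquad \ell_j(s)=\int_0^s\rho_j(u)\,\frac{du}u.$$
Call $j$ *suspended* at $s$ if $\ell_j(s)>B\rho_j(s)$, and define the loss
$$\eta(s)=\sum_{j\text{ suspended at }s}\frac{\rho_j(s)}s.$$

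Suppose $j$ is suspended at $s$, so that $\zeta=\rho_j(s)/s>0$. Since $\rho_j(u)\le\min(u,\zeta s)$ for $u\le s$, we have $\ell_j(s)/s\le\zeta(1+\ln(1/\zeta))$. The right side is increasing on $(0,1]$. It follows that
$$\frac{\rho_j(s)}s<\frac1{8m},\qquad\frac{\ell_j(s)}s\le\frac B{8m}.\tag{A.7}$$
By (A.6), at most $8m/7$ coordinates are suspended at $s$. Hence $\eta(s)\le1/7$.

*Upper bound: the accumulated loss.* I claim that every window $I=[s_0,4ms_0]\cap(0,V_n]$, with $0<s_0\le V_n$, satisfies
$$\int_I\eta(u)\,\frac{du}u\le\frac38.\tag{A.8}$$

If $j$ is suspended somewhere in $I$, then (A.7) and monotonicity give $\rho_j(s_0)<s_0/2$. By (A.6), there are at most $2m$ such coordinates.

Fix one of them, and let $s'\le s$ be points of $I$ at which it is suspended. For $u\in[s',s]$,
$$\ell_j(u)\ge\ell_j(s)-\rho_j(s)\ln(s/u)\ge\bigl(B-\ln(4m)\bigr)\rho_j(s)\ge\rho_j(u).$$
The absolutely continuous function $L(u)=\ell_j(u)/u$ has $-L'(u)=(\ell_j(u)-\rho_j(u))/u^2$ almost everywhere. This quantity is nonnegative on $[s',s]$, and it is at least $(B-1)\rho_j(u)/u^2$ where $j$ is suspended. By (A.7),
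$$\int_{s'}^s\mathbf 1\{j\text{ suspended at }u\}\,\frac{\rho_j(u)}{u^2}\,du\le\frac{L(s')}{B-1}\le\frac{B}{8m(B-1)}\le\frac3{16m}.$$
Let $s'$ and $s$ approach the infimum and supremum of the points of $I$ at which $j$ is suspended. Summing over at most $2m$ coordinates proves (A.8).

*Upper bound: resource use.* Covering an interval by windows gives
$$\int_b^s\eta(u)\,\frac{du}u\le\frac38\Bigl(1+\frac{\ln(s/b)}{\ln(4m)}\Bigr),\qquad0<b\le s\le V_n.$$
For $0<v<\rho_j(s)$, the set $\{u\le s:\rho_j(u)>v\}$ is an interval ending at $s$. Apply the last inequality to this interval and integrate over $v$. If $j$ is not suspended at $s$, the result is
$$\int_0^s\rho_j(u)\eta(u)\,\frac{du}u\le\frac38\Bigl(\rho_j(s)+\frac{\ell_j(s)}{\ln(4m)}\Bigr)\le\frac54\rho_j(s),$$
because $B/\ln(4m)\le7/3$. Put $c_0=B+3/2$. Since $1/(1-\eta)\le1+\frac76\eta$,
$$\int_0^s\frac{\rho_j(u)}{1-\eta(u)}\,\frac{du}u\le\Bigl(B+\frac{35}{24}\Bigr)\rho_j(s)\le c_0\,\rho_j(s)\tag{A.9}$$
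whenever $j$ is not suspended at $s$.

Delete from $z(s)$ every pattern in which a suspended coordinate is missing. This removes mass at most $\eta(s)$. Normalize the remainder to a probability vector $\tilde z(s)\le z(s)/(1-\eta(s))$. Put
$$\Delta_i=V_i-V_{i-1},\qquad y^i=\int_{V_{i-1}}^{V_i}\tilde z(s)\,ds.$$
Then
$$|y^i|=\Delta_i,\qquad V_i\,y^i_T\le\tfrac76\Delta_i\,a^i_T,\qquad M_j(y^1+\dots+y^i)\le c_0\,r^i_j.\tag{A.10}$$
For the last inequality, note that $M_j(\tilde z(s))$ vanishes where $j$ is suspended. Elsewhere it is at most $\rho_j(s)/(s(1-\eta(s)))$. Now apply (A.9) as $s$ approaches the supremum of the points of $(0,V_i]$ at which $j$ is not suspended.

*Upper bound: pattern capacities.* Put $c=c_0+7/6$. Starting from $t^0=0$, I construct a nondecreasing sequence with
$$t^i_T\le a^i_T,\qquad|t^i|=V_i/c,\qquad t^i\le(y^1+\dots+y^i)/c_0.$$
If $\Delta_i=0$, take $t^i=t^{i-1}$. Otherwise define
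$$e_T=\frac{y^i_T}{c_0}\Bigl(1-\frac{t^{i-1}_T}{a^i_T}\Bigr),$$
with $e_T=0$ when $a^i_T=0$. By (A.10), $y^i_T/c_0\le a^i_T$, so $t^{i-1}_T+e_T\le a^i_T$. Again by (A.10),
$$|e|\ge\frac{\Delta_i}{c_0}\Bigl(1-\frac{7|t^{i-1}|}{6V_i}\Bigr)\ge\frac{\Delta_i}{c_0}\Bigl(1-\frac7{6c}\Bigr)=\frac{\Delta_i}c.$$
Scale $e$ down to mass $\Delta_i/c$ and add it to $t^{i-1}$. The resulting $t^i$ has all three properties.

The third property and (A.10) give $M_j(t^i)\le r^i_j$, so the sequence is a nested packing. Theorem 3.2 and Proposition 2.1 show that every chain has
$$\kappa\le c=\ln m+\ln8+\tfrac{11}3<\ln m+6.\qquad∎$$
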